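# THE CRITICAL CONTRAST OF A COEFFICIENT CONTROL IN A SECOND ORDER EQUATION WITH POWER-CONCAVE NONLINEARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider positive solutions of $(y'/u)'+\theta(y)=0$, $y(0)=y'(1)=0$, where $\omega\le u\le\Omega$, and where $\theta$ is positive for $y>0$ and satisfies $\theta\theta''\le\gamma\theta'^2$ with $0<\gamma<2$. We find the largest constant $K_\gamma$ such that $\Omega/\omega<K_\gamma$ forces the Morse index to be at most one. Below this contrast there is at most one positive solution if $y\theta'>\theta$. There are at most two if $\theta$ is increasing and strictly convex with $\theta(0)>0$. The constant is optimal for the first statement when $\gamma<1$, and for the second for every $\gamma$. For log-concave $\theta$ it is $K_1\approx14.545$, and the largest possible index is $\log(\Omega/\omega)/\log(16e^3)+O(1)$. For $\theta(y)=y^q$, $q>1$, we also find the exact uniqueness threshold under Dirichlet conditions, and we decide when a continuous control-to-state map exists.

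*Mathematics Subject Classification.* 34B18, 49K15, 49J15.

## 1. Introduction and statement of the problem

Our aim is to determine how much a control $u$, with $0<\omega\le u\le\Omega$, may oscillate before the state equation

$$\Big(\frac{y'}{u}\Big)'+\theta(y)=0\quad\text{in }(0,1),\qquad y(0)=0,\quad y'(1)=0\tag{1}$$

acquires additional positive solutions. Akkouchi, Bounabat and Goebel [1] minimize

$$\mathcal J(y)=\int_0^1(y-h)^2\,dx,\qquad h\in C([0,1]),$$

subject to (1). They obtain a unique state from the contraction condition $l\Omega<2$, where $l$ is a Lipschitz constant of $\theta$. This condition makes no use of $\omega$. It also excludes the positive solutions for $\theta=y^q$, $q>1$, and the unstable ones for $\theta=e^y$. We place no restriction on the size of $u$ and ask what follows from the *contrast* $\Omega/\omega$ alone.

Fix $\gamma\in(0,2)$ and $0<a\le\infty$. Throughout the paper, $\theta\in C^1([0,a))$ is positive on $(0,a)$, its derivative is locally Lipschitz on $(0,a)$, and

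$$\theta\theta''\le\gamma\,\theta'^2\quad\text{a.e.}\tag{2}$$

Equivalently, $\theta'/\theta^\gamma$ is nonincreasing. For $\gamma=1$ this is log-concavity. Equality holds in (2) for $y^q$ with $\gamma=1-1/q$, and for

$$\theta_\gamma(y)=\big(1+(1-\gamma)y\big)^{1/(1-\gamma)},\qquad\theta_1(y)=e^y,$$

taken on their maximal intervals $[0,a)$.

A *control* is a measurable function with values in $[\omega,\Omega]$. A *state* is the first component of a Lipschitz solution of

$$y'=up,\qquad p'=-\theta(y)\tag{3}$$

with $y(0)=p(1)=0$ and $0<y<a$ on $(0,1]$. Thus $p>0$ on $[0,1)$. We write $\mu_1<\mu_2<\cdots$ for the eigenvalues of

$$\mathcal L_y\phi=-(\phi'/u)'-\theta'(y)\phi,\qquad\phi(0)=(\phi'/u)(1)=0 .$$

The *Morse index* of $y$ is the number of negative $\mu_j$, and $y$ is *nondegenerate* if no $\mu_j$ vanishes.

If $y$ solves the same problem on $[0,L]$, then $y(Lx)$ is a state for $L^2u(Lx)$. This rescaling preserves the contrast and the signs of the eigenvalues, and we use it freely. In the variable $\int_0^xu$, equation (1) becomes $y''+\rho\,\theta(y)=0$ with $\rho=1/u$. The results of Sections 2 and 3 therefore hold for that equation too, in terms of $\sup\rho/\inf\rho$.

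In Section 2 we prove that $\mu_{n+1}\le0$ requires $\Omega/\omega\ge K_\gamma\Lambda_\gamma^{n-1}$, with explicit constants. In Section 3 we count the states for superlinear and for convex $\theta$, treat Dirichlet conditions, and prove that the constants are optimal. Section 4 applies this to the control problem with $\theta=y^q$, and Section 5 contains examples.

The autonomous convex case goes back to Laetsch [7]. For $y''+\rho y^q=0$ with Dirichlet conditions, Moore and Nehari [9] found three positive solutions, using a step weight that vanishes on an interval; see [8] for recent developments. Sufficient conditions for uniqueness, typically involving monotonicity properties of the weight, appear in [10], [2], [6] and [12]. Exact multiplicity for monotone weights is treated in [5]. Weights built from $|x|^l$ are studied in [4], [13] and [11], the last of which obtains several even solutions. We know of no earlier determination of the optimal contrast for weights of arbitrary shape. For control problems with several states and an additive control, see [14].

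Counting the zeros of a solution of the linearized equation is the Kolodner–Coffman method [2], [6]. Our variables are of Emden–Fowler type, our examples follow the step construction of [9], and the comparison arguments for convex $\theta$ are classical [3]. The new ingredient is the set of sharp estimates in Lemmas 2.2–2.4, which use no derivative of $u$.

## 2. Morse index of the solutions of the state equation

### Definition of the constants

Put $\beta=2-\gamma\in(0,2)$ and consider the linear equation

$$s(2+\beta s)F'+(s-1)F+1=0,\qquad s>0.\tag{4}$$

Its solutions are the functions $F_C$, $C\in\mathbb R$, given by

$$(2+\beta s)F_C(s)=2+\gamma P(s)\big(C-Q(s)\big),\tag{5}$$

where

$$P(s)=s^{1/2}(2+\beta s)^{1/2-1/\beta},\qquad Q(s)=\int_0^sr^{-1/2}(2+\beta r)^{1/\beta-3/2}\,dr .$$

The limit $Q(\infty)$ is finite exactly when $\gamma<1$.

**Lemma 2.1.** (a) *If $C<Q(\infty)$, then $F_C(s)$ is negative for large $s$ and tends to $0$.*

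(b) *The function $g=F_0$ satisfies $g(s)=1-s+O(s^2)$ at $0$, and $(2+\beta s)g<2$ for $s>0$. It has a unique critical point $B$. Moreover $B>1$, $g(B)<0$, and $g'<0$ on $[0,B)$.*

(c) *If $\gamma<1$ and $f=F_{Q(\infty)}$, then $(2+\beta s)f$ is bounded and greater than $2$. The function $f$ has a unique critical point $A$. Moreover $A<1$, and $f'(s)$ has the sign of $A-s$.*

*Proof.* Let $s\to\infty$. If $\beta>1$, then $P\to\infty$, $P=o(s)$, and $P\,(Q(\infty)-Q)\to1/(\beta-1)$. If $\beta=1$, then $P\to1$ and $Q\sim\log s$. If $\beta<1$, then $P\to0$ and $\gamma PQ\to\gamma/(1-\beta)>2$. Near $0$, the product $PQ=s+O(s^2)$ is analytic. With (5), these facts give (a), the expansion of $g$, and the stated bounds.

At a critical point of a solution $F$, equation (4) and its derivative give
$$(1-s)F=1,\qquad s(2+\beta s)F''=-F.$$
So a critical point is either a positive strict maximum in $(0,1)$ or a negative strict minimum in $(1,\infty)$. Each of these intervals therefore contains at most one.

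The function $g$ starts by decreasing, so it has no critical point in $(0,1)$. By (a), it has a negative minimum. The function $f$ is positive, tends to $0$ at infinity, and has $f'(0+)=+\infty$. So it has a maximum and no minimum. □

For $\gamma\ge1$ we set $A=1$. We write $A_\gamma,B_\gamma$ when the dependence on $\gamma$ matters, and define

$$K_\gamma=\frac{B_\gamma}{A_\gamma}>1,\qquad\Lambda_\gamma=\frac{16}{\gamma^2}\Big(\frac{(2-\gamma)^2}{\gamma}\Big)^{\frac{2-\gamma}{1-\gamma}}\quad(\gamma\ne1),\qquad\Lambda_1=16e^3 .\tag{6}$$

### Identities along a state

Let $(\eta,\zeta)$ solve the linearized system

$$\eta'=u\zeta,\qquad\zeta'=-\theta'(y)\eta.\tag{7}$$

With $\theta$ and its derivatives evaluated at $y(x)$, set

$$R=\frac{\theta'p^2}{\theta^2},\qquad X=\theta\eta,\qquad Y=p\zeta,\qquad V=Y+RX .$$

A dot denotes $(p/\theta)\,d/dx$. Since $y$ is locally bi-Lipschitz where $p>0$, we may differentiate almost everywhere. We obtain

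$$\dot X=uV,\qquad\dot Y=-V,\qquad\dot V=(uR-1)V+\dot RX,\qquad\dot R=-2R-\beta uR^2-\delta,\tag{8}$$

where $\delta=up^4(\gamma\theta'^2-\theta\theta'')/\theta^4\ge0$.

For $c\in\{\omega,\Omega\}$, put $s=cR$, $v=u/c$ and $W=X+cY$. Then

$$\dot W=(u-c)V,\qquad cV=W+(s-1)X.\tag{9}$$

Where $R>0$, let $D=X-F(s)W$, with $F$ a solution of (4). By (4) and (9),

$$cV=(s-1)D-s(2+\beta s)F'(s)W.\tag{10}$$

We also have $\dot D=cV[v+(1-v)F]-F'\dot sW$ and $\dot s=-2s-\beta vs^2-c\delta$. Substituting (10) gives the main identity

$$\dot D=(s-1)\big[v+(1-v)F\big]D+F'W\Big\{s(1-v)\big[2-(2+\beta s)F\big]+c\delta\Big\}.\tag{11}$$

### Estimates of the contrast

Now take $\eta(0)=0$ and $\zeta(0)=1$. The Prüfer angle $\varphi=\arg(\zeta+i\eta)$ satisfies

$$\varphi(0)=0,\qquad\varphi'=u\cos^2\varphi+\theta'(y)\sin^2\varphi .$$

By Sturm–Liouville theory [15], $\mu_j$ has the sign of $(j-\frac12)\pi-\varphi(1)$.

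Assume in the next three lemmas that $\mu_{n+1}\le0$ for some $n\ge1$. Let $x_1\le1$ be the first point where $\varphi=(n+\frac12)\pi$. Then $\zeta(x_1)=0$, the zeros of $\eta$ in $[0,x_1]$ are $0=z_0<\dots<z_n<x_1$, and $\eta\zeta>0$ on $(z_n,x_1)$.

We claim that $R>0$ on $(0,x_1)$. Otherwise, by (2), $\theta'(y)\le0$ on some interval $[x_2,x_1]$ with $x_2<x_1$. There $d=(n+\frac12)\pi-\varphi$ satisfies $d'\ge-\Omega d$, so it cannot reach $0$. This proves the claim, and (8) then gives $\dot R<0$ on $(0,x_1)$.

On each interval $(z_{j-1},z_j)$, the function $V$ changes sign, because $X$ vanishes at both ends. By the third equation of (8), $V$ times a positive integrating factor is strictly monotone there. Hence $V$ has exactly one zero $\xi_j$ in this interval, with $XV>0$ before it and $XV<0$ after it. Also $V(z_j)\ne0$ for $j\ge1$, and $XV>0$ on $(z_n,x_1)$.

**Lemma 2.2.** *We have $\omega R(\xi_1)\le A$. Equality implies $u=\omega$ a.e. on $(0,\xi_1)$.*

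*Proof.* Take $c=\omega$, so that $v\ge1$. By (9), $W$ is nondecreasing on $[0,\xi_1]$, and $W(0)=\omega p(0)>0$. At $\xi_1$ we have $W=(1-s)X$ and $X>0$. Therefore $s(\xi_1)<1$, which settles the case $\gamma\ge1$.

Let $\gamma<1$, suppose that $s(\xi_1)\ge A$, and take $F=f$. On $(0,\xi_1)$ we have $s>A$. By Lemma 2.1(c), the last term of (11) is nonpositive there, and it is negative where $u>\omega$. Since $\theta(y)$ has dot-derivative $vs\,\theta(y)$, the function $E=D/\theta$ satisfies

$$E'\le\lambda E,\qquad\lambda=\frac\theta p\big[-v+(1-v)(s-1)f(s)\big].$$

The coefficient $\lambda$ is bounded on $(0,\xi_1]$, even if $s$ is not. So $E\exp(-\int_0^x\lambda)$ is nonincreasing.

Since $E\le\eta$ and $\eta(0)=0$, this function is nonpositive. On the other hand, (10) and $A\le s(\xi_1)<1$ give $E(\xi_1)\ge0$. Thus $E\equiv0$. Now (10) gives $s(\xi_1)=A$, and (11) gives $u=\omega$ a.e. on $(0,\xi_1)$. □

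The construction of $\xi_1$ and this proof use only that $\eta$ has a first positive zero $z_1$, with $p>0$ and $\theta'(y)>0$ on $(0,z_1)$.

**Lemma 2.3.** *We have $\Omega R(\xi_n)\ge B$. Equality implies $u=\Omega$ a.e. on $(\xi_n,x_1)$.*

*Proof.* Changing the sign of $(\eta,\zeta)$ if necessary, we have $V>0$ on $(\xi_n,x_1)$ and $X(\xi_n)<0<X(x_1)$. Take $c=\Omega$, so that $v\le1$. Then $W$ is nonincreasing on $[\xi_n,x_1]$ and $W(x_1)=X(x_1)>0$. Hence $W>0$ there, and (9) gives $s(\xi_n)>1$.

Suppose that $s(\xi_n)\le B$, and take $F=g$. By Lemma 2.1(b), the last term of (11) is nonpositive on $(\xi_n,x_1)$, and it is negative where $u<\Omega$. Since $\dot p=-p$, the function $E=D/p$ satisfies

$$E'\le\lambda E,\qquad\lambda=\frac\theta p\Big(1+(s-1)\big[v+(1-v)g(s)\big]\Big).$$

The factor in large parentheses is $O(s)=O(p^2)$. So $\lambda$ is bounded, even if $x_1=1$. Moreover

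$$E=\frac{1-g(s)}p\,X-\Omega g(s)\zeta$$

has a nonnegative limit at $x_1$, while (10) gives $E(\xi_n)\le0$. Thus $E\equiv0$. By (10) and (11), $s(\xi_n)=B$ and $u=\Omega$ a.e. on $(\xi_n,x_1)$. □

**Lemma 2.4.** *For $1\le j<n$ we have $R(\xi_j)\ge\Lambda_\gamma R(\xi_{j+1})$.*

*Proof.* Use $t=-\log R$ as the independent variable. Regard $m=Y/(RX)$ as a point of the projective line, with second coordinate $w=1/m$. Put $r=uR$ and $\sigma=(2+\beta r)/\dot t\in(0,1]$. From (8),

$$\frac{dm}{dt}=m-\sigma(1+m)\frac{1+rm}{2+\beta r},\qquad\frac{dw}{dt}=-w+\sigma(1+w)\frac{w+r}{2+\beta r}.\tag{12}$$

The projective line is the union of the arcs
$$I=\{-1\le m\le\beta/2\},\qquad J=\{-1\le w\le2/\beta\}.$$
On $I$ we have $\frac{1+rm}{2+\beta r}\le\frac12$, and on $J$ we have $\frac{w+r}{2+\beta r}\le\frac1\beta$. Therefore

$$\frac{dm}{dt}\ge-\frac{1-m}2\quad\text{on }I,\qquad\frac{dw}{dt}\le\frac{1+(1-\beta)w}\beta\quad\text{on }J .$$

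Define an angular variable $\Phi$ by

$$d\Phi=-\frac{2\,dm}{1-m}\quad\text{on }I,\qquad d\Phi=\frac{\beta\,dw}{1+(1-\beta)w}\quad\text{on }J .$$

The denominators are positive, and the two expressions agree at both common endpoints. We have just shown that $d\Phi/dt\le1$. One full turn increases $\Phi$ by

$$2\log\frac4\gamma+\frac\beta{\beta-1}\log\frac{\beta^2}\gamma=\log\Lambda_\gamma>0,$$

where the second term is read as $3$ when $\beta=1$.

Finally, $m+1=V/(RX)$. So between $\xi_j$ and $\xi_{j+1}$ the point $m$ leaves $-1$ through the values $m<-1$, passes through infinity at $z_j$, and returns to $-1$ through the values $m>-1$. This is one full turn, so $t$ increases by at least $\log\Lambda_\gamma$. □

The three lemmas combine to give our main estimate.

**Theorem 2.5.** *Let $\theta$ satisfy (2) and let $n\ge1$. If a state has $\mu_{n+1}\le0$, then*

$$\frac\Omega\omega\ge K_\gamma\Lambda_\gamma^{\,n-1}.\tag{13}$$

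*Moreover, every state has $\mu_2>0$ provided that*

$$\Omega/\omega<K_\gamma,\qquad\text{or}\qquad\Omega/\omega=K_\gamma\text{ and }u\text{ is continuous}.\tag{14}$$

*Proof.* We have
$$A/\omega\ge R(\xi_1)\ge\Lambda_\gamma^{n-1}R(\xi_n)\ge\Lambda_\gamma^{n-1}B/\Omega.$$
If $n=1$ and $\Omega/\omega=K_\gamma$, then equality holds in Lemmas 2.2 and 2.3. In that case $u$ jumps from $\omega$ to $\Omega$ at $\xi_1$. □

## 3. Number of solutions of the state equation

### The time map

Suppose in this subsection that $\theta$ is increasing and that $\Theta(y)=\int_0^y\theta$ tends to infinity as $y\to a$. Extend $\theta$ as a $C^1$ function to negative arguments. Extend $u$ to $x>1$ by a constant in $[\omega,\Omega]$, chosen to be $u(1)$ if $u$ is continuous.

Solve (3) with $y(0)=0$ and $p(0)=\alpha>0$. Since $\Theta(y)'=-upp'$, we have $2\Theta(y)\le\Omega\alpha^2$ while $p>0$. So $y$ stays away from $a$, and $p$ has a first zero $T(\alpha)$. The states correspond to the roots of $T(\alpha)=1$.

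By the implicit function theorem, $T$ is $C^1$ and $T'=\zeta(T)/\theta(y(T))$. Hence $T'(\alpha)=0$ exactly when the solution on $[0,T(\alpha)]$ is degenerate, and otherwise

$$\operatorname{sign}T'(\alpha)=(-1)^{\text{Morse index}}.\tag{15}$$

Let $M=y(T)$, and write $\asymp$ for equality up to factors bounded above and below independently of $\alpha$. Then $p^2\asymp\Theta(M)-\Theta(y)$, so

$$\alpha^2\asymp\Theta(M),\qquad T\asymp\int_0^M\frac{dy}{\sqrt{\Theta(M)-\Theta(y)}}\le\frac{2M}{\sqrt{\Theta(M)}}.\tag{16}$$

The last inequality follows from the convexity of $\Theta$.

After $T(\alpha)$ the function $y$ decreases to a first zero $T_0(\alpha)$, at which $p<0$. So $T_0$ is continuous. Since $\eta=\partial y/\partial\alpha$, if $\eta(T_0(\alpha))\neq0$ then $T_0(\alpha')-T_0(\alpha)$ has the sign of $(\alpha'-\alpha)\,\eta(T_0(\alpha))$ for $\alpha'$ near $\alpha$. Estimate (16) also applies to the descending part of the solution. For $\theta=y^q$, $q>1$, we obtain

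$$T(\alpha)\asymp T_0(\alpha)\asymp\alpha^{(1-q)/(1+q)}.\tag{17}$$

### Bounds below the critical contrast

**Theorem 3.1.** *Assume (2) and (14).*

(i) *If $y\theta'(y)>\theta(y)$ on $(0,a)$, there is at most one state. It is nondegenerate and has index one.*

(ii) *If $\theta(0)>0$ and $\theta$ is increasing and strictly convex, there are at most two states.*

*Proof.* Any finite family of states takes values in some $[0,a']$ with $a'<a$. Beyond $a'$, replace $\theta$ by its $C^1$ continuation with $\theta'/\theta^\gamma$ constant, on the maximal interval of existence. This continuation is strictly convex, so all hypotheses are preserved. Its integral diverges because $\gamma<2$. We may therefore use the time map. By Theorem 2.5 and rescaling, $\mu_2>0$ on $[0,T(\alpha)]$ for every $\alpha$.

(i) We have $\int y\,\mathcal L_yy=\int y(\theta-y\theta')<0$. So $\mu_1<0<\mu_2$ for every $\alpha$, and $T'<0$ everywhere by (15).

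(ii) For two states $y$ and $\bar y$, strict convexity gives

$$\mathcal L_y(\bar y-y)=\theta(\bar y)-\theta(y)-\theta'(y)(\bar y-y)\ge0,\tag{18}$$

with strict inequality where $\bar y\ne y$. If $\mu_1(y)=0$, testing (18) with the positive first eigenfunction shows that $\bar y=y$. If $\mu_1(y)>0$, testing with the negative part of $\bar y-y$ shows that $\bar y\ge y$. So a degenerate state is the only state, and at most one state has $\mu_1>0$.

Suppose there are at least three states. Then all zeros of $T-1$ are simple. Since $T(\alpha)\le\alpha/\theta(0)$, the first and third zeros have $T'>0$. By (15) and $\mu_2>0$, both corresponding states have $\mu_1>0$. This is a contradiction. □

The constant $A_\gamma$ alone governs the Dirichlet problem, which includes the problem of Moore and Nehari with a positive weight.

**Theorem 3.2.** *Assume (2) with $\gamma<1$, and $y\theta'>\theta$ on $(0,a)$. Suppose that $\Omega/\omega<1/A_\gamma$, or that equality holds and $u$ is continuous. Then (3) has at most one solution with $y(0)=y(1)=0$ and $0<y<a$ on $(0,1)$.*

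*Proof.* Continue $\theta$ as in the previous proof. Consider any positive Dirichlet solution, and let $\nu_1<\nu_2<\cdots$ be the Dirichlet eigenvalues of $\mathcal L_y$. As before, $\nu_1<0$.

Suppose that $\nu_2\le0$, and let $x_0$ be the zero of $p$. One nodal interval of the second eigenfunction lies on one side of $x_0$. After a reflection, we may assume that this is the left side. By Sturm comparison, $\eta$ has a first positive zero $z_1\le x_0$. Lemma 2.2 gives $\omega R(\xi_1)\le A$.

On $(\xi_1,z_1)$ we have $V<0$, so $W=X+\Omega Y$ is nondecreasing. Also $W(z_1)=\Omega p\zeta\le0$. Hence $W(\xi_1)\le0$, and (9) gives $\Omega R(\xi_1)\ge1$. It follows that $\Omega/\omega\ge1/A$. Equality forces $u=\omega$ a.e. on $(0,\xi_1)$. It also forces $W\equiv0$, and so $u=\Omega$ a.e., on $(\xi_1,z_1)$. This contradicts the hypotheses.

Thus $\nu_1<0<\nu_2$ on $[0,T_0(\alpha)]$ for every $\alpha$, which gives $\eta(T_0)<0$. Hence $T_0$ is strictly decreasing. □

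### Optimality of the constants

In the next theorem only the contrast is prescribed, and the size of the control is free.

**Theorem 3.3.** (i) *Let $0<\gamma<2$, $\theta=\theta_\gamma$ and $\kappa>K_\gamma$. Some two-valued control of contrast at most $\kappa$ has a state of index two. Some $C^\infty$ control of contrast at most $\kappa$ has at least four states.*

(ii) *Let $\theta=y^q$, $q>1$, and $\gamma=1-1/q$. If $\kappa>K_\gamma$, some $C^\infty$ control of contrast at most $\kappa$ has at least three states. If $\kappa>1/A_\gamma$, some $C^\infty$ control of contrast at most $\kappa$ has at least three positive Dirichlet solutions.*

(iii) *Fix $\gamma\in(0,2)$. The largest index of a state, over all $\theta$ satisfying (2) and all controls of contrast at most $\kappa$, is*

$$\frac{\log\kappa}{\log\Lambda_\gamma}+O(1)\qquad(\kappa\to\infty).$$

*Proof.* We begin with $\theta=\theta_\gamma$, for which $\delta=0$. Let $R_0>0$, and let $U$ be a function with values $\omega,\Omega$ and finitely many jumps. Solve (3) arc by arc with $y(0)=0$, $p(0)=\sqrt{R_0}$ and $u=U(R)$. This gives a state on some interval $[0,L]$, along which $R$ decreases from $R_0$ to $0$.

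On an arc where $u=c$, the function $W$ is constant by (9). If $W\ne0$, then (11) shows that $X/W=F(cR)$ on that arc, for some solution $F$ of (4).

*Step 1. A zero on the first arc.* Fix $R_*>0$ with $s_0=\omega R_*<A$. Take $U=\omega$ for $R>R_*$ and $U=\Omega$ for $R<R_*$. Consider a nontrivial solution of (7) with $V=0$ at $R=R_*$. We claim that its component $\eta$ vanishes inside the first arc when $R_0$ is large.

By (9), on that arc $W\neq0$ and $X/W=F_C(s)$, where $C$ is determined by $F_C(s_0)=1/(1-s_0)>0$. In particular, $C$ does not depend on $R_0$. If $\gamma<1$, then $f'(s_0)>0$ and (4) give $f(s_0)>F_C(s_0)$, so $C<Q(\infty)$. If $\gamma\ge1$, this inequality is automatic. By Lemma 2.1(a), $F_C$ vanishes at some $s>s_0$, which proves the claim.

*Step 2. A state of index two.* Decreasing $\kappa$ if necessary, take $K_\gamma<\Omega/\omega=\kappa<K_\gamma\Lambda_\gamma$. Put $R_*=B/\Omega$, so that $s_0=B/\kappa<A$. Consider the solution of (7) with $\eta(L)=1$ and $\zeta(L)=0$.

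On the last arc, $X/W=1-\Omega p\zeta/W=1+O(s)$ as $s\to0$. Since $P(s)$ is of order $\sqrt s$, formula (5) forces $X/W=g(s)$. As $g(B)<0$, the function $\eta$ vanishes inside this arc. By (10), $V=0$ at $R_*$, so Step 1 gives a second zero in $(0,L)$.

Sturm's theorem now gives $\mu_2<0$, and (13) gives $\mu_3>0$. After rescaling we have a nondegenerate state $y$ of index two. By (15), its initial value $\alpha_0=p(0)$ satisfies $T(\alpha_0)=1$ and $T'(\alpha_0)>0$.

*Step 3. Proof of* (i). Let $\phi_1>0$ be the first eigenfunction of $\mathcal L_y$. Since $\mu_1<0$, the function $y-\varepsilon\phi_1$ is a nonnegative supersolution for small $\varepsilon>0$. Monotone iteration from $0$ gives a state $\underline y$ with $\underline y<y$ on $(0,1]$. Its initial value is $\underline\alpha=\int_0^1\theta(\underline y)<\alpha_0$.

By (18), $\mathcal L_{\underline y}(y-\underline y)>0$. Testing with the first eigenfunction gives $\mu_1(\underline y)>0$, so $T'(\underline\alpha)>0$. By (16), $T(\alpha)\to0$ as $\alpha\to\infty$. Hence $T-1$ takes the signs $-,+,-,+,-$ at five increasing values of $\alpha$.

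These signs persist when $u$ is replaced by a sufficiently fine mollification, which still takes values in $[\omega,\Omega]$. The mollified control has at least four states.

*Step 4. Proof of* (ii). Here $\theta_\gamma=(1+y/q)^q$. Continue the solution of Step 2 to the left, with $u=\omega$, until $y=-q$. Then $1+y/q$ is a state for the nonlinearity $y^q$ and the control $u/q$ on the enlarged interval. The two zeros of $\eta$ remain, so again $\mu_2<0<\mu_3$. After translation and rescaling, $T'>0$ at this state. By (17), $T-1$ takes the signs $+,-,+,-$. Mollification gives a smooth control with at least three states.

For the Dirichlet problem, take $1/A<\Omega/\omega<\min(\kappa,K_\gamma)$ and $R_*=1/\Omega$, so that again $s_0<A$. A nontrivial solution of (7) with $\eta(L)=0$ has $W=0$ on the last arc. By (9), $V=0$ at $R_*$, and Step 1 gives another zero of $\eta$.

Continue to the left as above, and then reflect the control and the state evenly about $L$. For the resulting Dirichlet solution, $\nu_2$ is the first Dirichlet eigenvalue of the half interval, so $\nu_2<0$. Also $\nu_3$ is the eigenvalue $\mu_2$ of the half interval, which is positive by Theorem 2.5. So the solution of (7) with initial data $(0,1)$ has $\eta(T_0)>0$, and $T_0-1$ crosses zero upwards. We conclude by (17) and mollification.

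*Step 5. Proof of* (iii). The upper bound follows from (13). For the lower bound take $\theta=\theta_\gamma$ and $\Omega/\omega=\kappa$. Then $\sigma=1$ in (12). Start from $m=\infty$, which corresponds to $\eta(0)=0$. Choose $u=\omega$ while $m\in I$ and $u=\Omega$ while $m\in J$. We have

$$\frac12-\frac{1+rm}{2+\beta r}=\frac{r(\beta-2m)}{2(2+\beta r)},\qquad\frac1\beta-\frac{w+r}{2+\beta r}=\frac{2-\beta w}{\beta(2+\beta r)}.$$

So there is a constant $C_1>0$, depending only on $\gamma$, such that

$$1\ge\frac{d\Phi}{dt}\ge1-C_1\Big(\omega R+\frac1{\Omega R}\Big).$$

Put $\varepsilon=1/(4C_1)$ and let $\kappa>\varepsilon^{-2}$. Apply this rule from $R_0=\varepsilon/\omega$ down to $R=1/(\varepsilon\Omega)$, and take $u=\Omega$ afterwards. In this range $\frac12\le d\Phi/dt\le1$, so the rule defines a function $U$ with finitely many jumps.

Integrating in $t=-\log R$, we see that $\Phi$ increases by at least $\log(\varepsilon^2\kappa)-\frac12$. Each increase by $\log\Lambda_\gamma$ produces a zero of $\eta$ in $(0,L)$. The index is at least the number of these zeros. □

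## 4. Optimal controls and necessary optimality conditions

Let $\theta=y^q$ with $q>1$ and $a=\infty$. Put $\gamma=1-1/q$ and

$$\mathcal U=\{u\in C([0,1]):\omega\le u\le\Omega\}.$$

By (17), every control has at least one state. The method of [1] needs a continuous control-to-state map, and we can now say exactly when one exists on $\mathcal U$.

**Theorem 4.1.** *There is a continuous map $S:\mathcal U\to C([0,1])$ assigning a state to each control if and only if $\Omega/\omega\le K_\gamma$.*

*In that case $\mathcal J\circ S$ attains its minimum on every nonempty compact convex set $\Sigma_{ad}\subset\mathcal U$. Every minimizer $u_0$, with corresponding solution $(y_0,p_0)$ of (3), satisfies*

$$\int_0^1(u-u_0)\,p_0\chi\,dx\ge0\qquad\forall u\in\Sigma_{ad},\tag{19}$$

*where $(\psi,\chi)$ is the unique solution of*

$$\psi'=u_0\chi,\qquad\chi'=-qy_0^{q-1}\psi-(y_0-h),\qquad\psi(0)=\chi(1)=0 .$$

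*Proof.* Let $\Omega/\omega\le K_\gamma$. By Theorem 3.1, each $u\in\mathcal U$ has a unique state $S(u)$, and it is nondegenerate. The states are the nonzero solutions in $C([0,1])$ of

$$y(x)-\int_0^xu(\xi)\int_\xi^1\max(y(\tau),0)^q\,d\tau\,d\xi=0 .$$

The derivative of the left side with respect to $y$ is the identity minus a compact operator. It is injective at $S(u)$, hence invertible. By the implicit function theorem, $S$ is locally the restriction of a $C^1$ map. In particular, a minimizer exists on $\Sigma_{ad}$.

The derivative $(\tilde y,\tilde p)$ in the direction $u-u_0$ solves

$$\tilde y'=u_0\tilde p+(u-u_0)p_0,\qquad\tilde p'=-qy_0^{q-1}\tilde y,\qquad\tilde y(0)=\tilde p(1)=0 .$$

Optimality gives $\int(y_0-h)\tilde y\ge0$. The adjoint system is uniquely solvable by nondegeneracy, and

$$(\tilde y\chi-\psi\tilde p)'=(u-u_0)p_0\chi-(y_0-h)\tilde y .$$

Integrating over $[0,1]$ gives (19).

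Now let $\Omega/\omega>K_\gamma$. If $y$ is a state for $u$, then $cy$ is a state for $c^{1-q}u$. So Theorem 3.3(ii) provides some $u\in\mathcal U$ with at least three states. Extend $u$ by $u(1)$ and let $T$ be its time map, which is not injective.

The controls $u_L(x)=u(Lx)$, $L>0$, form a continuous curve in $\mathcal U$. Suppose that $S$ exists. Then $L^{-2/(q-1)}S(u_L)(x/L)$ solves the problem for $u$ on $[0,L]$. Its initial value $\alpha(L)$ is continuous in $L$ and satisfies $T(\alpha(L))=L$. By (17), $\alpha(L)$ takes every positive value. Hence $T$ is injective, a contradiction. □

## 5. Illustrative examples

The decimals below are numerical evaluations of the constants in (6). They are not used in any proof.

**Example 5.1.** Let $\gamma=1$. With $s=2\sinh^2\tau$, formula (5) gives
$$g=\frac{1-\tau\tanh\tau}{\cosh^2\tau}.$$
The equation $(1-s)g=1$ for the critical point then yields

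$$K_1=\cosh\varrho-1\approx14.545,$$

where $\varrho\approx3.436$ is the positive root of $\varrho(\cosh\varrho-2)=3\sinh\varrho$.

Consider the Gelfand problem $(y'/u)'+\lambda e^y=0$, $y(0)=y'(1)=0$. It has at most two solutions, for every $\lambda>0$ and every continuous $u>0$ with $\max u/\min u\le\kappa$, if and only if $\kappa\le K_1$.

For continuous controls of contrast at most $K_1$, there is also at most one state for each of the log-concave superlinear functions $\sinh y$, $e^y-1$, $y^q$ and $y^qe^y$, $q>1$.

**Example 5.2.** Let $\theta=y^3$, so that $\gamma=2/3$. Then $A\approx0.1913$ and $B\approx28.68$. The state is unique for all continuous controls exactly up to the contrast $K_{2/3}\approx149.9$.

The Moore–Nehari problem

$$y''+\rho(x)y^3=0,\qquad y(0)=y(1)=0,$$

has a unique positive solution for every continuous $\rho>0$ with $\max\rho/\min\rho\le\kappa$ if and only if $\kappa\le1/A\approx5.23$.

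**Example 5.3.** The electrostatic nonlinearity $\theta=(1-y)^{-2}$ on $[0,1)$ is $\theta_{3/2}$ after a scaling of $y$. There are at most two states for all continuous controls exactly up to the contrast $K_{3/2}\approx7.39$. The largest index at contrast $\kappa$ is $\log\kappa/\log(128/3)+O(1)$.
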